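# Optimal PAC-Bayes Bounds for Priors with (ε, δ)-Private Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A PAC-Bayes bound is more useful when its prior can be fit to the data. Cherian et al. (2020) proposed a bound for priors whose samples are (ε, δ)-differentially private, but its side condition forces the bound to exceed one. We determine the best bounds available under their privacy assumption, with no side condition. We first compute the exact worst-case exponential moment under such a prior, at every sample size. This gives a PAC-Bayes inequality that is optimal in expectation, and optimal with high probability up to the usual logarithm added to the KL divergence. We then find the worst-case generalization error, up to a universal constant, jointly in the sample size, both privacy parameters, the KL divergence and the confidence level. The main cost of δ is a term of order KL/log(1/δ), which does not decrease with the sample size.

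## 1 Introduction

PAC-Bayes theory bounds the out-of-sample error of a distribution $Q$ over model parameters by its in-sample error plus a function of $K=D_{KL}(Q\|P)$, where $P$ is a prior. A prior chosen before seeing the data is often far from every accurate model, so one would like to fit it to the data as well.

To derive an objective for hyperparameter optimization, Cherian et al. (2020) let the prior depend on a data set of size $s$. They ask that a *sample* from the prior be $(\epsilon,\delta)$-differentially private (DP). Their Theorem 2.1 bounds the generalization error of every $Q$, with probability $1-\Delta$, by

$$
\Big\{\frac{K+\log(5s/\Delta)}{s}+c_1\epsilon^2+c_2\sqrt{\delta/\epsilon}\Big\}^{1/2}. \tag{1}
$$

The theorem requires $\delta<\epsilon\le 1/2$, restricts how private algorithms may be composed, and imposes a further condition on $(\epsilon,\delta,s)$. As we explain in Section 2.2, Eq. 1 exceeds one whenever that condition holds, and the bound is false if the condition is dropped.

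We remove all of these restrictions and find the optimal replacement for Eq. 1. Its simplest form is

$$
\tanh\frac{\epsilon}{4}+\sqrt{\frac{K+\log(8\sqrt s/\Delta)}{2s}}+\frac{K+\log 2}{\log\big(1+\Delta/(2\delta)\big)}. \tag{2}
$$

None of the three coefficients can be reduced.

Section 2 states the two main results. The first identifies the least KL divergence at which a given empirical risk and a given expected risk can occur together. The second gives the optimal rate at every confidence level, including $\Delta$ far below $\delta$. Section 3 explains how to evaluate the bound, and Section 4 discusses its consequences. All proofs are in Appendix A.

## 2 Objective

### 2.1 Preliminaries

The data set $S=(z_1,\dots,z_s)$ is drawn from $\mathcal D^s$, and the loss $\ell(\theta,z)$ takes values in $[0,1]$. Other bounded losses are handled by rescaling. We write

$$
R(\theta)=\mathbb E_{z\sim\mathcal D}\,\ell(\theta,z),\qquad \hat R_S(\theta)=\frac1s\sum_{i=1}^s\ell(\theta,z_i),\qquad G_S=R-\hat R_S .
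$$

Their averages under $\theta\sim Q$ are $R(Q)$, $\hat R_S(Q)$ and $G_S(Q)$. All functions and kernels are assumed measurable. We write $\mathrm{kl}(a\|b)$ for the KL divergence between Bernoulli distributions, and $W_b$ for a Binomial$(s,b)$ variable. Logarithms are natural, and $0\cdot\infty=0$.

**Definition 2.1.** Let $\epsilon\ge0$ and $\delta\in(0,1)$. A probability kernel $S\mapsto P_S$ is an *$(\epsilon,\delta)$-DP prior* if $P_S(I)\le e^\epsilon P_{S'}(I)+\delta$ for every event $I$ and all data sets $S,S'$ that differ in one entry. A *private problem* consists of a parameter space, a data distribution, a loss and such a prior.

We abbreviate $K_S(Q)=D_{KL}(Q\|P_S)$.

### 2.2 Motivation

Let $c_*=c_1\epsilon^2+c_2\sqrt{\delta/\epsilon}$. The side condition of Cherian et al. (2020) includes $\beta<s\,e^{s(c_*-2)}$, where their quantity $\beta$ is at least $e^{-s\epsilon^2}\ge e^{-s/4}$. It therefore implies $c_*+(\log s)/s>7/4$, and Eq. 1 exceeds one. The more general bound in their appendix is at least $\sqrt{7/8}$, for the same reason.

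A better proof cannot restore the form of Eq. 1. Suppose that $P_S$ is a fixed distribution with probability $1-\delta$. With probability $\delta$, let it return a parameter whose loss is zero on $S$ and one elsewhere. This prior is $(0,\delta)$-DP. If $\mathcal D$ is spread over many points, the point mass on the memorizing parameter has generalization error close to one and $K\le\log(1/\delta)$. Yet Eq. 1 tends to zero when $\delta=s^{-10}$ and $\epsilon=1/s$.

A posterior can thus move mass $q$ onto the event where privacy fails, at a price of about $q\log(1/\delta)$. It can also overfit in the usual way, at a price proportional to $s$, and it inherits the bias that $\epsilon$ permits. Our first theorem shows that these three effects account for the worst case exactly.

### 2.3 Related Work

There are two models of a private prior. In the model of Dziugaite and Roy (2018), a private algorithm releases the *description* of the prior. A max-information bound can then be applied to the event that an ordinary PAC-Bayes bound fails. Rogers et al. (2016) bound the max-information of general $(\epsilon,\delta)$-DP algorithms. Lampert et al. (2026) prove linear max-information bounds and use them for priors trained by DP-SGD. Our lower bounds do not limit results that use a released prior or the structure of a particular algorithm.

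In the second model, which is that of Definition 2.1, only one sample from the prior needs to be private. For $\delta=0$, Rivasplata et al. (2020) show that the PAC-Bayes-kl bound survives with an added term $\epsilon^2/2+\epsilon\sqrt{\log(4/\Delta)/(2s)}$. Cherian et al. (2020) consider $\delta>0$.

The error of a *single draw* from an $(\epsilon,\delta)$-DP algorithm has been bounded by Bassily et al. (2016), Jung et al. (2020) and Liu et al. (2026), among others. A change of measure turns such tail bounds into PAC-Bayes bounds. That route loses constants, and its use of Markov's inequality breaks down once $\Delta$ is of order $\delta$. For the single posterior $Q=P_S$, the uniform stability theorem of Nguyen-Cung and Nguyen (2026) gives error $O\big((\epsilon+\delta)L+\sqrt{L/s}\big)$, where $L=\log(e/\Delta)$.

Our proofs borrow several ideas.

- The comparison with a binomial distribution is related to one-run privacy auditing (Steinke et al., 2023). Lemma A.1 is a relative of the recursion of Mahloujifar et al. (2024).
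- We use Stein's method for the binomial distribution (Ehm, 1991), in the generator form of Barbour (1988).
- For data-independent priors, Hellström and Guedj (2024) identify the Cramér function as the optimal comparator. Our function $J$ below plays the same role for private priors.
- Our first lower bound adapts the leaky randomized response of Kairouz et al. (2015).
- Our second lower bound combines the extreme-feature idea of Dewasurendra (2026), distance-based release (Dwork and Lei, 2009) and geometrically growing release probabilities (Desfontaines et al., 2022).

### 2.4 Generalization Theory

Define

$$
\sigma(b)=\frac{e^\epsilon b}{1-b+e^\epsilon b}.
$$

This map multiplies the odds by $e^\epsilon$. It is a concave increasing bijection of $[0,1]$, and $\max_b\{\sigma(b)-b\}=\tanh(\epsilon/4)$. For an empirical risk $x$ and an expected risk $y$, let

$$
J(x,y)=\min_{q,a,b\in[0,1]}\Big\{\mathrm{kl}(q\|\delta)+(1-q)\,s\,\mathrm{kl}(a\|b)\ :\ (1-q)a\le x,\ \ q+(1-q)\sigma(b)\ge y\Big\}. \tag{3}
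$$

Here $q$ is the posterior mass on memorizing parameters. The rest of the posterior has empirical risk $a$ and expected risk $\sigma(b)$.

**Theorem 2.1.** Let $s\ge1$, $\epsilon\ge0$ and $\delta,\Delta\in(0,1)$.

(i) In every private problem, with probability at least $1-\Delta$, all distributions $Q$ satisfy
$$
J\big(\hat R_S(Q),R(Q)\big)\le K_S(Q)+\log\frac{2\sqrt s+1}{\Delta}.
$$

(ii) In every private problem, every posterior kernel $Q_S$ satisfies
$$
J\big(\mathbb E\hat R_S(Q_S),\ \mathbb E R(Q_S)\big)\le \mathbb E K_S(Q_S).
$$

(iii) For all $x,y\in[0,1]$ and $\zeta>0$, there are a finite private problem and a posterior kernel such that, for every $S$,
$$
\hat R_S(Q_S)\le x,\qquad R(Q_S)\ge y-\zeta,\qquad K_S(Q_S)\le J(x,y).
$$

The theorem rests on an exact moment inequality. Call a bounded function $\phi:[0,1]^2\to\mathbb R$ *admissible* if $\phi(\cdot,y)$ is convex and nonincreasing for each $y$, and $\phi(0,\cdot)$ is convex and nondecreasing.

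**Lemma 2.1.** Let $\phi$ be admissible, and let $M=\sup_{b\in[0,1]}\mathbb E\,\phi\big(W_b/s,\sigma(b)\big)$. In every private problem,

$$
\mathbb E\int\phi\big(\hat R_S(\theta),R(\theta)\big)\,P_S(d\theta)\ \le\ (1-\delta)M+\delta\,\phi(0,1).
$$

If $\phi$ is continuous, the right side is the supremum of the left side over all private problems.

The corresponding estimate of Cherian et al. (2020) multiplies the largest value of the integrand by $e^{-s\epsilon^2}+O(s\sqrt{\delta/\epsilon})$. Lemma 2.1 shows that the correct weight is $\delta$. It also gives the closed form announced in Section 1.

**Corollary 2.1.** In every private problem, with probability at least $1-\Delta$, the error $G_S(Q)$ of every $Q$ is at most the quantity in Eq. 2, with $K=K_S(Q)$.

These high-probability bounds are uninformative when $\Delta\le\delta$. That regime arises when a union bound is taken over many hyperparameter values. To cover it, set

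$$
B(K,L)=\epsilon+\sqrt{\frac{K+L}{s}}+\frac{K+\epsilon L}{\log\Big(1+\dfrac{K+\epsilon L}{\delta L}\Big)}. \tag{4}
$$

The last term is read as $\delta L$ when $K+\epsilon L=0$.

**Theorem 2.2.** There are universal constants $C,c>0$ such that the following hold for all $s\ge1$, $\epsilon\in[0,1]$ and $\delta,\Delta\in(0,1)$, with $L=\log(e/\Delta)$.

(i) In every private problem, with probability at least $1-\Delta$, all $Q$ satisfy $G_S(Q)\le C\,B(K_S(Q),L)$.

(ii) Let $\Delta\le1/10$ and $K\ge0$. In some private problem, with probability greater than $\Delta$, there is a $Q$ with $K_S(Q)\le K$ and $G_S(Q)\ge c\min\{1,B(K,L)\}$.

## 3 Algorithm

Let $U(x,\kappa)=\max\{y\in[0,1]:J(x,y)\le\kappa\}$. Theorem 2.1(i) states that $R(Q)\le U(\hat R_S(Q),\kappa)$, where $\kappa=K_S(Q)+\log((2\sqrt s+1)/\Delta)$.

If $\kappa\ge\log(1/\delta)$, then $U=1$. Otherwise, write $\mathrm{kl}^{-1}(a,r)=\max\{b:\mathrm{kl}(a\|b)\le r\}$, which is nondecreasing in $a$. Eq. 3 gives

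$$
U(x,\kappa)=\max_{q:\ \mathrm{kl}(q\|\delta)\le\kappa}\ \Big\{q+(1-q)\,\sigma\Big(\mathrm{kl}^{-1}\Big(\min\Big\{1,\frac{x}{1-q}\Big\},\ \frac{\kappa-\mathrm{kl}(q\|\delta)}{(1-q)s}\Big)\Big)\Big\}.
$$

Evaluating the bound therefore takes a one-dimensional search over $q$, with the usual bisection for $\mathrm{kl}^{-1}$ inside it.

For hyperparameter selection, take $S$ to be the validation set. Give each hyperparameter in a fixed finite set $\Lambda$ its own loss and its own $(\epsilon,\delta)$-DP prior. By a union bound, our high-probability results hold simultaneously over $\Lambda$ after replacing $\Delta$ with $\Delta/|\Lambda|$. They therefore hold for a hyperparameter chosen by minimizing the bound. The privacy parameters do not accumulate over $\Lambda$.

## 4 Results and Discussion

### 4.1 Optimality

Consider any bound $R(Q)\le U'(\hat R_S(Q),K_S(Q))$, with $U'$ nondecreasing in both arguments. Suppose that in every private problem it holds for all $Q$ with positive probability. Theorem 2.1(iii), applied with $y=U(x,\kappa)$, shows that $U'(x,\kappa)\ge U(x,\kappa)$. Among such bounds, only the additive logarithm in Theorem 2.1(i) can be improved.

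The same construction shows that each coefficient in Eq. 2 is sharp. Fix $\Delta$ and make the following choices in Eq. 3.

- **First term.** Take $q=\delta$ and $a=b=(1+e^{\epsilon/2})^{-1}$. Let $s\to\infty$ and $\delta\to0$.
- **Second term.** Take $\epsilon=0$, $q=\delta$, $b=1/2$ and $a=1/2-v$, with $(\log s)/s\ll v^2\ll1$. Let $\delta\to0$ sufficiently fast. The error is asymptotic to $v$, and $K\sim2sv^2$.
- **Third term.** Take $\epsilon=0$, $a=b=0$ and $q=1/2$. Let $\delta\to0$, with $s\to\infty$ sufficiently fast. The error tends to $1/2$, and $K\sim\frac12\log(1/\delta)$.

As a numerical example, let $s=10^4$, $\epsilon=0.2$, $\delta=10^{-10}$, $\Delta=0.05$ and $K=2$. Eq. 2 is then below $0.22$. Taking $q=0.1$ and $a=b=(1+e^{0.1})^{-1}$ shows that no valid worst-case bound is below $0.14$.

### 4.2 Related Observations

A single pair $(\epsilon,\delta)$ certifies nothing about posteriors with $K\ge\log(1/\delta)$, however large the data set. Below that level, no relation such as $s\delta\ll1$ is needed.

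The dependence on confidence is not additive. For $\epsilon=0$, the last term of Eq. 4 is $K/\log(1+K/(\delta L))$. At $K=\delta L\log L$, it has order $\delta L\log L/\log\log L$. This exceeds both its value at $K=0$ and its value at $L=1$ by an unbounded factor. Adding a stability bound for the prior to a constant-confidence PAC-Bayes bound would therefore give a false statement.

## 5 Conclusion

We have characterized PAC-Bayes generalization for priors with $(\epsilon,\delta)$-private samples. The characterization is exact in expectation, and it is tight up to a universal constant at every confidence level of at least $90\%$. We have not optimized that constant, so Theorem 2.1 and Corollary 2.1 are the results to use numerically. The lower bounds show that certifying posteriors with $K\ge\log(1/\delta)$ requires more information about the prior than one pair of privacy parameters.

## A Generalization Theory

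Appendix A.1 proves the inequality in Lemma 2.1, and Appendix A.2 derives the upper bounds that follow from it. Appendix A.3 shows that they are attained. Appendices A.4 and A.5 prove the two parts of Theorem 2.2.

We use three standard facts. First, integrating Definition 2.1 over level sets shows that, for bounded $u\ge0$ and adjacent $S,S'$,

$$
\int u\,dP_S\le e^\epsilon\int u\,dP_{S'}+\delta\sup u. \tag{5}
$$

Second, the Donsker–Varadhan formula states that, for bounded $f$,

$$
\log\int e^f\,dP=\max_Q\Big\{\int f\,dQ-D_{KL}(Q\|P)\Big\}. \tag{6}
$$

Third, for all $b\in[0,1]$,

$$
\mathbb E\,e^{s\,\mathrm{kl}(W_b/s\,\|\,b)}\le\sum_{k=0}^s\binom sk\Big(\frac ks\Big)^k\Big(1-\frac ks\Big)^{s-k}\le2\sqrt s. \tag{7}
$$

Maurer (2004) proves this for $s\ge8$. The cases $s\le7$ follow by evaluating the sum.

Throughout, $z_1',\dots,z_s'$ are fresh draws from $\mathcal D$, and $S^i$ is $S$ with $z_i$ replaced by $z_i'$.

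### A.1 The Exact Moment Bound

We first turn privacy into an inequality for the number of errors. In Lemmas A.1 and A.2, the terms containing $h(\cdot)$ at $-1$ or $s$ have coefficient zero and are omitted.

**Lemma A.1.** Suppose that $\ell\in\{0,1\}$. Draw $\theta\sim P_S$, and set $X=s\hat R_S(\theta)$ and $R=R(\theta)$. If $0\le h(\theta,k)\le H$ for $k=0,\dots,s-1$, then

$$
\mathbb E\big[R(s-X)h(\theta,X)-e^\epsilon(1-R)Xh(\theta,X-1)\big]\le s\delta H.
$$

*Proof.* Let $X_{-i}=\sum_{j\ne i}\ell(\theta,z_j)$ and

$$
u_i(\theta)=\ell(\theta,z_i')\,\big(1-\ell(\theta,z_i)\big)\,h(\theta,X_{-i}).
$$

Averaging over $z_i'$ gives

$$
\mathbb E\int u_i\,dP_S=\mathbb E\big[R\,(1-\ell(\theta,z_i))\,h(\theta,X_{-i})\big].
$$

Exchanging $z_i$ with $z_i'$ before averaging gives

$$
\mathbb E\int u_i\,dP_{S^i}=\mathbb E\big[(1-R)\,\ell(\theta,z_i)\,h(\theta,X_{-i})\big].
$$

Summed over $i$, these are $\mathbb E[R(s-X)h(\theta,X)]$ and $\mathbb E[(1-R)Xh(\theta,X-1)]$. Applying Eq. 5 to each $u_i$ proves the claim. ∎

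The expression in Lemma A.1 is the Stein operator of a binomial distribution. For convex nonincreasing test functions, the solution of the Stein equation is largest at zero.

**Lemma A.2.** Let $\alpha>0$, $\beta\ge0$ and $b=\alpha/(\alpha+\beta)$. Let $g$ be convex and nonincreasing on $\{0,\dots,s\}$, and put $\bar g=\mathbb Eg(W_b)$. There is a function $h$ on $\{0,\dots,s-1\}$ such that

$$
\alpha(s-k)h(k)-\beta k\,h(k-1)=g(k)-\bar g\quad(0\le k\le s),\qquad 0\le h\le\frac{g(0)-\bar g}{s\alpha}.
$$

*Proof.* Consider $s$ bits, each independently resampled from Bernoulli$(b)$ at rate $\alpha+\beta$. Let $X_t^k$ be their sum at time $t$ when the initial sum is $k$. This chain has generator

$$
\mathcal Lu(k)=\alpha(s-k)\big(u(k+1)-u(k)\big)-\beta k\big(u(k)-u(k-1)\big),
$$

and its law converges exponentially fast to that of $W_b$. Hence $u(k)=\int_0^\infty(\bar g-\mathbb Eg(X_t^k))\,dt$ satisfies $\mathcal Lu=g-\bar g$. The function $h(k)=u(k+1)-u(k)$ therefore solves the equation.

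Couple the chains started at $k$ and $k+1$ by using the same resamplings. They differ in one bit until that bit is resampled, so

$$
h(k)=\int_0^\infty e^{-(\alpha+\beta)t}\,\mathbb E\big[g(Y_t^k)-g(Y_t^k+1)\big]\,dt,
$$

where $Y_t^k$ is the sum of the other $s-1$ bits. This sum is stochastically nondecreasing in $k$. The difference $g(j)-g(j+1)$ is nonnegative and nonincreasing in $j$. Thus $0\le h(k)\le h(0)$. The equation at $k=0$ gives $h(0)=(g(0)-\bar g)/(s\alpha)$. ∎

*Proof of the inequality in Lemma 2.1.* We first reduce to binary losses. Attach an independent uniform variable $v\in[0,1]$ to each data point, and replace the loss by $\mathbf 1\{v<\ell(\theta,z)\}$. The prior ignores these variables and remains private. The expected risk is unchanged. The new empirical risk has conditional mean $\hat R_S(\theta)$ given $(S,\theta)$. By convexity in the first argument, the expectation of $\phi$ can only increase. We may therefore assume that $\ell\in\{0,1\}$.

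Admissibility gives $M\le\phi(0,1)$, and the choice $b=0$ gives $\phi(0,0)\le M$. Set $H=(\phi(0,1)-M)/s$. For each $y\in[0,1]$, we construct $h_y$ with values in $[0,H]$ such that

$$
\phi(k/s,y)-M\le y(s-k)h_y(k)-e^\epsilon(1-y)k\,h_y(k-1)\qquad(0\le k\le s). \tag{8}
$$

If $\phi(0,y)\le M$, take $h_y=0$.

Otherwise $y>0$. Apply Lemma A.2 with $g(k)=\phi(k/s,y)$, $\alpha=y$ and $\beta=e^\epsilon(1-y)$. Then $\sigma(b)=y$, so $\bar g\le M<g(0)$. Put

$$
r=\frac{g(0)-M}{g(0)-\bar g}\in(0,1],\qquad h_y=rh.
$$

Eq. 8 follows from the identity

$$
r\big(g(k)-\bar g\big)-\big(g(k)-M\big)=(1-r)\big(g(0)-g(k)\big)\ge0.
$$

Convexity of $\phi(0,\cdot)$ gives $\phi(0,y)\le y\phi(0,1)+(1-y)M$. Therefore

$$
0\le h_y\le\frac{\phi(0,y)-M}{sy}\le H.
$$

The Stein equation determines $h$ recursively in $k$, so $h_y$ is measurable in $y$. Substitute $k=X$ and $y=R(\theta)$ in Eq. 8 and apply Lemma A.1. This gives $\mathbb E\phi-M\le\delta(\phi(0,1)-M)$. ∎

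### A.2 Data-Dependent Bounds

We begin with the properties of $J$. Eq. 3 defines $J$ on all of $\mathbb R^2$, with value $+\infty$ when the constraints are infeasible. It is nonincreasing in $x$ and nondecreasing in $y$. The objective is lower semicontinuous on a compact cube, and the constraints are closed. The minimum is therefore attained whenever the constraints are feasible, and $J$ is lower semicontinuous.

Now pass to the variables $q$, $(1-q)a$ and $(1-q)b$. The perspective of a convex function is convex, so the objective is convex and $q+(1-q)\sigma(b)$ is concave in these variables. Hence $J$ is convex.

Finally, the choices $q=1$ and $q=\delta$ show that

$$
0\le J(x,y)\le\log(1/\delta)\quad(x\ge0,\ y\le1),\qquad J(a,\sigma(b))\le s\,\mathrm{kl}(a\|b). \tag{9}
$$

*Proof of Theorem 2.1(i).* The function $\phi=e^J$ is admissible. Eqs. 7 and 9 give $M\le2\sqrt s$ and $\delta\phi(0,1)\le1$. By Lemma 2.1 and Markov's inequality, with probability at least $1-\Delta$,

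$$
\int e^{J(\hat R_S,R)}\,dP_S\le\frac{2\sqrt s+1}{\Delta}.
$$

On this event, Eq. 6 and Jensen's inequality give the result for all $Q$. ∎

*Proof of Theorem 2.1(ii).* A closed proper convex function is the supremum of its affine minorants. It suffices to prove the claim with $J$ replaced by a minorant $F(x,y)=\alpha y-\beta x-\kappa$.

Since $J$ is bounded on $\{x\ge0,\ y\le1\}$, we have $\alpha,\beta\ge0$. Thus $\phi=e^F$ is admissible. Eq. 6 for a Bernoulli distribution gives

$$
\log M=\sup_{a,b}\{F(a,\sigma(b))-s\,\mathrm{kl}(a\|b)\}.
$$

A second application gives

$$
\begin{aligned}
\log\big((1-\delta)M+\delta e^{F(0,1)}\big)
&=\max_q\{qF(0,1)+(1-q)\log M-\mathrm{kl}(q\|\delta)\}\\
&=\sup_{q,a,b}\big\{F\big((1-q)a,\ q+(1-q)\sigma(b)\big)-\mathrm{kl}(q\|\delta)-(1-q)s\,\mathrm{kl}(a\|b)\big\}.
\end{aligned}
$$

This is at most zero because $F\le J$. Lemma 2.1 then yields $\mathbb E\int e^{F(\hat R_S,R)}dP_S\le1$. Take expectations in Eq. 6 and use concavity of the logarithm to obtain

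$$
F\big(\mathbb E\hat R_S(Q_S),\mathbb ER(Q_S)\big)\le\mathbb EK_S(Q_S).\qquad ∎
$$

*Proof of Corollary 2.1.* Set $A=\log(4\sqrt s/\Delta)$ and $D=\log(1+\Delta/(2\delta))$. Define

$$
F(g)=\min\big\{Dq+(2sv^2-A)_+\ :\ q,v\ge0,\ \ q+v+\tanh(\epsilon/4)\ge g\big\}.
$$

This function is nonnegative, convex and nondecreasing, and $F(1)\le D$. Taking $q=0$ and $v=|a-b|$, Pinsker's inequality gives

$$
F(\sigma(b)-a)\le\big(s\,\mathrm{kl}(a\|b)-A\big)_+.
$$

For the admissible function $\phi(x,y)=e^{F(y-x)}-1\ge0$, Eq. 7 therefore gives $M\le2\sqrt s\,e^{-A}=\Delta/2$. Also $\delta\phi(0,1)\le\Delta/2$.

By Lemma 2.1 and Markov's inequality, $\int e^{F(G_S)}dP_S\le2$ with probability at least $1-\Delta$. On this event, Eq. 6 and Jensen's inequality give $F(G_S(Q))\le K+\log2$. The minimizing pair then satisfies $q\le(K+\log2)/D$ and $2sv^2\le K+\log2+A$. This proves Eq. 2. ∎

### A.3 An Extremal Prior

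*Proof of Theorem 2.1(iii).* Let $\mathcal D$ be uniform on $\{1,\dots,N\}$, let $\theta\in\{0,1\}^N$, and let $\ell(\theta,z)=\theta_z$. Write $\mu_S^{u,v}$ for the product distribution whose coordinate $z$ is Bernoulli$(u)$ if $z$ occurs in $S$, and Bernoulli$(v)$ otherwise. Let $(q,a,b)$ attain the minimum in Eq. 3, and set

$$
P_S=(1-\delta)\mu_S^{b,\sigma(b)}+\delta\mu_S^{0,1},\qquad Q_S=(1-q)\mu_S^{a,\sigma(b)}+q\mu_S^{0,1}.
$$

We check privacy first. If $b\in\{0,1\}$, the first component of $P_S$ does not depend on $S$. Otherwise, the likelihood ratio of Bernoulli$(b)$ to Bernoulli$(\sigma(b))$ takes the values

$$
\rho_0=1-b+e^\epsilon b\ge1,\qquad \rho_1=e^{-\epsilon}\rho_0\le1.
$$

Replacing one data point removes at most one element from the set of observed points and adds at most one. Each probability under $\mu_S^{b,\sigma(b)}$ is therefore multiplied by a ratio of two members of $\{\rho_1,1,\rho_0\}$. Such a ratio is at most $e^\epsilon$. Hence $P_S$ is $(\epsilon,\delta)$-DP.

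Data processing and the chain rule give

$$
K_S(Q_S)\le\mathrm{kl}(q\|\delta)+(1-q)s\,\mathrm{kl}(a\|b)=J(x,y).
$$

Moreover, $\hat R_S(Q_S)=(1-q)a\le x$ and

$$
R(Q_S)\ge(1-s/N)\big(q+(1-q)\sigma(b)\big)\ge y-s/N.
$$

Take $N\ge s/\zeta$. ∎

*Proof of sharpness in Lemma 2.1.* Use the same prior with any fixed $b$, and let $N\to\infty$. The data points are distinct with probability tending to one. By the law of large numbers, $(\hat R_S,R)$ converges in distribution to $(W_b/s,\sigma(b))$ under the first component. It converges to $(0,1)$ under the second. For continuous $\phi$, the expectation therefore tends to $(1-\delta)\mathbb E\phi(W_b/s,\sigma(b))+\delta\phi(0,1)$. Take the supremum over $b$. ∎

### A.4 Bounds at Every Confidence Level

Theorem 2.2(i) requires high moments of an average under the prior. We obtain them by weighting each parameter by that average, *truncated at the parameter's own value*. The relative sensitivity of this weight is at most a fraction of the parameter's generalization error, once that error passes a threshold. It can then be absorbed.

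**Lemma A.3.** Let $p\ge1$, $t\in(0,1]$ and $\tau,H>0$. Let $f:\mathbb R\to(0,\infty)$ be nondecreasing, with $\log f$ being $\tau$-Lipschitz and $f(g)\le H\max\{|g|,t\}$ on $[-1,1]$. Suppose that

$$
p\Big(\epsilon+\frac\tau s\Big)+\frac1{st}\le\frac t4. \tag{10}
$$

Then, in every private problem, $V_S=\int f(G_S)\,dP_S$ satisfies

$$
\mathbb EV_S^p\le2\big(4p\delta H+5f(t)\big)^p.
$$

*Proof.* Put $\kappa=4p\delta H$ and $\rho=\epsilon+\tau/s$. Define

$$
Y_S=f(G_S),\qquad T_S=\max\{|G_S|,t\},\qquad A_S(y)=\kappa+\int\min\{Y_S,y\}\,dP_S,
$$

$$
w_S(\theta)=Y_S(\theta)\,A_S\big(Y_S(\theta)\big)^{p-1},\qquad h_S=w_S/T_S.
$$

Note that $t\le T_S\le1$ and $\sup h_S\le H(\kappa+V_S)^{p-1}$.

*Step 1: a chain rule.* The function $A_S$ increases from $\kappa$ to $\kappa+V_S$ on $[0,\infty)$. It is absolutely continuous, with derivative $P_S(Y_S>y)$. By Tonelli's theorem,

$$
(\kappa+V_S)^p-\kappa^p=p\int\!\!\int_0^{Y_S(\theta)}A_S(y)^{p-1}\,dy\,P_S(d\theta)\le p\int w_S\,dP_S. \tag{11}
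$$

*Step 2: sensitivity.* Let $S,S'$ be adjacent. Since $|G_S-G_{S'}|\le1/s$, we have $Y_{S'}\ge e^{-\tau/s}Y_S$ and $T_{S'}\le e^{1/(st)}T_S$ pointwise. Fix $\theta$, and apply Eq. 5 to the function $\min\{Y_S(\cdot),Y_S(\theta)\}$. This gives

$$
A_{S'}\big(Y_{S'}(\theta)\big)\ge e^{-\rho}\Big(A_S\big(Y_S(\theta)\big)-\delta Y_S(\theta)\Big)\ge e^{-\rho}\Big(1-\frac{T_S(\theta)}{4p}\Big)A_S\big(Y_S(\theta)\big).
$$

The second inequality uses $\delta Y_S\le\kappa T_S/(4p)$ and $A_S\ge\kappa$. By Eq. 10 and Bernoulli's inequality,

$$
e^{-\epsilon}\frac{h_{S'}}{h_S}\ge e^{-p\rho-1/(st)}\Big(1-\frac{T_S}{4p}\Big)^{p}\ge\Big(1-\frac t4\Big)\Big(1-\frac{T_S}4\Big)\ge1-\frac{T_S}2. \tag{12}
$$

*Step 3: exchanging one data point.* Let $d_i(\theta)=\big(\ell(\theta,z_i')-\ell(\theta,z_i)\big)_+\in[0,1]$. Write $G_S$ as the mean of $\ell(\theta,z_i')-\ell(\theta,z_i)$ over $i$ and $z_i'$. Exchanging $z_i$ with $z_i'$ in the negative part gives

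$$
\mathbb E\int G_Sh_S\,dP_S=\frac1s\sum_{i=1}^s\mathbb E\Big[\int d_ih_S\,dP_S-\int d_ih_{S^i}\,dP_{S^i}\Big].
$$

By Eqs. 12 and 5,

$$
\int d_ih_{S^i}\,dP_{S^i}\ge e^\epsilon\int d_i\Big(1-\frac{T_S}2\Big)h_S\,dP_{S^i}\ge\int d_i\Big(1-\frac{T_S}2\Big)h_S\,dP_S-\delta\sup h_S.
$$

Since $d_i\le1$ and $T_Sh_S=w_S$, we conclude that

$$
\mathbb E\int G_Sh_S\,dP_S\le\frac12\,\mathbb E\int w_S\,dP_S+\delta H\,\mathbb E(\kappa+V_S)^{p-1}. \tag{13}
$$

*Step 4: absorption.* Let $w_*=f(t)(\kappa+f(t))^{p-1}$. Where $G_S\ge t$, we have $G_Sh_S=w_S$. Elsewhere $G_Sh_S\ge-w_S$, and $w_S\le w_*$ because $A_S(y)\le\kappa+y$. Thus $G_Sh_S\ge w_S-2w_*$ everywhere. Eqs. 11 and 13 now give

$$
\mathbb E(\kappa+V_S)^p\le\kappa^p+4pw_*+\frac\kappa2\,\mathbb E(\kappa+V_S)^{p-1}.
$$

The last term is at most half of the left side, which is finite. By convexity of $v\mapsto v^p$,

$$
\kappa^p+4pw_*\le(\kappa+f(t))^p+4pw_*\le(\kappa+5f(t))^p.
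$$

The lemma follows. ∎

We next record the properties of the last term of Eq. 4. For $w>0$ and $x\ge0$, let

$$
\Psi(w,x)=\frac{x}{\log(1+x/w)},\qquad\Psi(w,0)=w.
$$

That term equals $\Psi(\delta L,K+\epsilon L)$. The function $\Psi$ is the logarithmic mean of $w$ and $w+x$. It is therefore nondecreasing in both arguments, is homogeneous of degree one, and satisfies

$$
\sqrt{w(w+x)}\le\Psi(w,x)\le w+x. \tag{14}
$$

It is also subadditive in $x$, since $\Psi(w,x)/x$ decreases in $x$.

*Proof of Theorem 2.2(i).* In Steps 1 and 2, $L\ge1$ is arbitrary.

*Step 1: a fixed exponent.* Fix $\gamma\ge1$, and put

$$
p=\max\{1,L/\gamma\},\qquad t=4p\epsilon+\frac{4p\gamma}s+\sqrt{\frac{12L}s}.
$$

We claim that, with probability at least $1-2e^{-L}$, all $Q$ satisfy

$$
G_S(Q)\le7t+\frac{K_S(Q)}\gamma+4\delta Le^{2\gamma}. \tag{15}
$$

This is trivial if $t>1$. Otherwise, apply Lemma A.3 with

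$$
f(g)=\max\{g,t\}\exp\Big(\gamma(g-2t)-\frac{L}{pt}(2t-g)_+\Big),\qquad H=e^\gamma,\qquad\tau=\frac1t+\gamma+\frac L{pt}.
$$

Since $p\le L$, the left side of Eq. 10 is at most $p\epsilon+p\gamma/s+3L/(st)$, which is at most $t/4$. We also have $f(t)\le te^{-L/p}$ and $L/p\le\gamma$. By Markov's inequality, with probability at least $1-2e^{-L}$,

$$
V_S\le e^{L/p}\big(4p\delta e^\gamma+5f(t)\big)\le4\delta Le^{2\gamma}+5t.
$$

The inequality $e^v\le1+ve^v$ shows that $e^{\gamma(g-2t)}\le1+\gamma f(g)$ for $g\ge2t$, and this is trivial for $g<2t$. By Eq. 6,

$$
\gamma\big(G_S(Q)-2t\big)\le K_S(Q)+\log(1+\gamma V_S)\le K_S(Q)+\gamma V_S.
$$

This proves Eq. 15.

*Step 2: a fixed KL budget.* Fix $K\ge0$, let $u=(K+\epsilon L)/(\delta L)$, and choose

$$
\gamma=\max\Big\{1,\ \min\Big\{\tfrac14\log(1+u),\ \sqrt{s(K+L)}\Big\}\Big\}.
$$

Write $\Psi_*=\Psi(\delta L,K+\epsilon L)$. Using $\epsilon\le1$ and Eq. 14, we have

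$$
\frac{K+\epsilon L}\gamma\le4\Psi_*+\sqrt{\frac{K+L}s},\qquad\frac\gamma s\le\sqrt{\frac{K+L}s},\qquad\delta Le^{2\gamma}\le e^2\delta L\sqrt{1+u}\le e^2\Psi_*.
$$

Also $p\epsilon\le\epsilon+\epsilon L/\gamma$ and $p\gamma\le L+\gamma$. We may assume $L\le s$, since otherwise $B\ge1$, and then $L/s\le\sqrt{L/s}$. Eq. 15 now gives a universal $C_0\ge1$ such that, with probability at least $1-2e^{-L}$,

$$
G_S(Q)\le C_0B(K,L)\quad\text{for all }Q\text{ with }K_S(Q)\le K. \tag{16}
$$

*Step 3: all budgets at once.* We first show that, for $m\ge1$,

$$
B(K,mL)\le2B(K,L)+3m^2B(0,L). \tag{17}
$$

The square-root term is at most $\sqrt{(K+L)/s}+m\sqrt{L/s}$. The last term is at most $m\Psi(\delta L,\epsilon L)+\Psi(m\delta L,K)$. Let $v=K/(\delta L)$.

- If $v\le m^2$, Eq. 14 gives $\Psi(m\delta L,K)\le2m^2\delta L\le2m^2\Psi(\delta L,\epsilon L)$.
- If $v>m^2$, then $\log(1+v/m)\ge\log(1+\sqrt v)\ge\frac12\log(1+v)$, so $\Psi(m\delta L,K)\le2\Psi(\delta L,K)$.

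This proves Eq. 17.

Now let $L=\log(e/\Delta)$. The function $B(\cdot,L)$ is continuous, increasing and unbounded. For $j\ge1$, define $K_j$ by $B(K_j,L)=2^jB(0,L)$. Apply Eq. 16 to every pair $(K_j,(j+1)L)$. The total failure probability is at most $2e^{-L}/(e-1)<\Delta$.

Given $Q$ with finite KL divergence, take the least $j\ge1$ with $K_S(Q)\le K_j$. Eq. 17 and the inequality $(j+1)^2\le\frac94 2^j$ give

$$
G_S(Q)\le9C_0\,2^jB(0,L)\le18C_0\,B(K_S(Q),L).\qquad ∎
$$

### A.5 Lower Bounds at Every Confidence Level

We use the reverse Chernoff bound of Klein and Young (2015) for fair coins:

$$
\Pr\big(W_{1/2}\le s/2-vs\big)\ge e^{-18v^2s}\qquad\text{if }0<v\le\tfrac14\text{ and }2v^2s\ge3. \tag{18}
$$

We also need to know how much mass a posterior can move. For $w\in(0,1)$ and $q=\min\{1,\Psi(w,K)\}$, Eq. 14 gives $w\le q\le w+K$. Hence

$$
\mathrm{kl}(q\|w)\le q\log(q/w)\le\Psi(w,K)\log(1+K/w)=K. \tag{19}
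$$

The next construction places much more than $\delta$ mass on an overfit parameter, on a rare set of samples.

**Lemma A.4.** Let $s^{-1/2}\le g\le1/8$, let $m\ge1$ be an integer, and set $w_j=\min\{\frac12,\ \delta\sum_{i=0}^{j-1}e^{i\epsilon}\}$. There is a private problem in which the following holds with probability greater than $e^{-2-144gm}$. The prior has mass $w_m$ on a parameter with $G_S\ge g$, and its remaining mass on a parameter with $G_S=0$.

*Proof.* Let $\pi(k)=\Pr(W_{1/2}\le k)$. Put $I=\lceil gs/(2m)\rceil$ and $k_i=\lfloor s/2-2gs\rfloor+2mi$. By Eq. 18,

$$
\prod_{i=0}^{I-1}\frac{\pi(k_i)}{\pi(k_{i+1})}\ge\pi(k_0)\ge e^{-72g^2s}.
$$

Some $k=k_i$ with $i<I$ therefore satisfies

$$
k\le s/2-gs,\qquad\frac{\pi(k)}{\pi(k+2m)}\ge e^{-144gm}.
$$

Let $\pi'=\pi(k+2m)$ and $N=\lfloor1/\pi'\rfloor$. Data points are uniform on $\{0,1\}^N$. Parameter $\theta\in\{1,\dots,N\}$ has loss equal to coordinate $\theta$ of the data point. One further parameter $\perp$ has loss zero. The counts $X_\theta=s\hat R_S(\theta)$ are independent copies of $W_{1/2}$. Define

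$$
E_\theta=\{S:\ X_\theta\le k,\ \ X_{\theta'}>k+2m\text{ for all }\theta'\in\{1,\dots,N\}\setminus\{\theta\}\}.
$$

These sets are at pairwise Hamming distance greater than $2m$. Since $N\pi'\ge1/2$ and $\pi'\le1/N$, their union has probability

$$
N\pi(k)(1-\pi')^{N-1}\ge\frac1{2e}\,e^{-144gm}>e^{-2-144gm}.
$$

Let $P_S$ give mass $w_{(m-d(S,E_\theta))_+}$ to $\theta$, where $d$ is Hamming distance, and give the remaining mass to $\perp$. On $E_\theta$, this prior has the required form.

It remains to check privacy. By the separation of the sets $E_\theta$, two adjacent data sets together give positive mass to at most one $\theta\ne\perp$. Its two masses are either equal, or are $w_j$ and $w_{j+1}$ for some $j$. We have

$$
0\le w_{j+1}-w_j\le(e^\epsilon-1)w_j+\delta\le(e^\epsilon-1)(1-w_{j+1})+\delta.
$$

These are the required privacy inequalities for the events $\{\theta\}$ and $\{\perp\}$. ∎

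*Proof of Theorem 2.2(ii).* Let $\Gamma$ be the supremum of all $g$ such that, in some private problem, with probability greater than $\Delta$, some $Q$ has $K_S(Q)\le K$ and $G_S(Q)\ge g$. It suffices to bound $\Gamma$ below by a constant multiple of each term of Eq. 4, truncated at one.

*Step 1: terms that do not involve the confidence.* By Appendix A.3, $\Gamma\ge q+(1-q)(\sigma(b)-a)$ whenever the objective in Eq. 3 is at most $K$. We make three choices:

- $q=\delta$ and $a=b=(1+e^{\epsilon/2})^{-1}$;
- $q=\delta$, $b=1/2$ and $a=1/2-v$, using $\mathrm{kl}(a\|b)\le4v^2$;
- $a=b=0$ and $q=\min\{1,\Psi(\delta,K)\}$, using Eq. 19.

They give, respectively,

$$
\Gamma\ge\tanh(\epsilon/4)\ge\epsilon/5,\qquad\Gamma\ge\tfrac12\min\{1,\sqrt{K/s}\},\qquad\Gamma\ge\min\{1,\Psi(\delta,K)\}. \tag{20}
$$

*Step 2: sampling error.* Take a single parameter whose loss is a fair coin. The variable $Z=2\sqrt s\,G_S$ is symmetric, with $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. The Paley–Zygmund inequality gives $\Pr(Z\ge1/3)\ge(8/9)^2/6>1/10$. Hence

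$$
\Gamma\ge\frac1{6\sqrt s}. \tag{21}
$$

If $L\ge54$ and $s\ge24$, apply Eq. 18 with $v=\min\{1/4,\sqrt{L/(36s)}\}$. The probability is at least $e^{-L/2}>e^{1-L}=\Delta$, so $\Gamma\ge v$. In the remaining cases $\min\{1,\sqrt{L/s}\}\le\sqrt{54/s}$, and Eq. 21 suffices. Together with Eq. 20, this handles the first two terms of Eq. 4.

*Step 3: the last term.* If $L<6$, the properties of $\Psi$ give

$$
\Psi(\delta L,K+\epsilon L)\le6\Psi(\delta,K+\epsilon)\le12\Psi(\delta,K)+6\epsilon,
$$

and Eq. 20 suffices.

Suppose that $L\ge6$. For $\alpha\in(0,1]$, set $g=\alpha/576$ and $m=\lfloor2L/\alpha\rfloor\ge L/\alpha$. We claim that

$$
\Gamma\ge\frac g6\min\{1,\Psi(w_m,K)\}. \tag{22}
$$

If $g<s^{-1/2}$, this follows from Eq. 21. Otherwise, the event in Lemma A.4 has probability greater than $e^{-2-L/2}\ge\Delta$. On that event, put posterior mass $\min\{1,\Psi(w_m,K)\}$ on the overfit parameter and the rest on $\perp$. Eq. 19 gives $K_S(Q)\le K$, which proves Eq. 22.

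We apply Eq. 22 twice.

First take $\alpha=1$. Then $w_m\ge\min\{1/2,\delta L\}$, so $\Gamma$ is at least a constant multiple of $\min\{1,\Psi(\delta L,K)\}$.

Next take $\alpha=\min\{1,\Psi(\delta L,\epsilon L)\}$, so that $m\ge1/\Psi(\delta,\epsilon)$. If $\epsilon>0$, this means $e^{\epsilon m}\ge1+\epsilon/\delta$, and therefore

$$
\delta\,\frac{e^{\epsilon m}-1}{e^\epsilon-1}\ge\frac\epsilon{e^\epsilon-1}\ge\frac12.
$$

If $\epsilon=0$, it means $m\delta\ge1$. In both cases $w_m=1/2$, so $\Gamma$ is at least a constant multiple of $\min\{1,\Psi(\delta L,\epsilon L)\}$.

Finally, subadditivity gives $\Psi(\delta L,K+\epsilon L)\le\Psi(\delta L,K)+\Psi(\delta L,\epsilon L)$. This completes the proof. ∎
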